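# The Instance-Optimal Sample Complexity of Low-Bias Nash Equilibrium Estimation in Matrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, game by game, how many noisy payoff queries are needed to produce a random strategy pair whose mean is an $\varepsilon$-equilibrium of a zero-sum matrix game. Let $D(t)$ be the diameter of the set of $t$-equilibria. If the number of queries must be bounded with probability $1-\varepsilon$, the answer is $(D(\varepsilon)/\varepsilon)^2$, up to factors polynomial in the dimension and in $\log(1/\varepsilon)$. The optimal expected number of queries is $\max_{\varepsilon\le t\le1}D(t)^3/t^2$, up to logarithms and a factor depending only on the dimension. One parameter-free algorithm attains both bounds on every game and at every accuracy, with no uniqueness or non-degeneracy assumption. It follows the central path, stops at a random point of it, and debiases the resulting increment. We also show that the average complexity of a randomly perturbed game is $\widetilde O(1/\varepsilon)$, with no condition numbers, and that this rate cannot be improved.

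## 1. Introduction

A two-player zero-sum matrix game is the problem $\min_x\max_y x^\top Ay$ over two probability simplices. When $A$ is known, a Nash equilibrium (NE) is found by linear programming. In preference learning, competitive pricing and security games, $A$ is unknown, and each experiment returns a noisy value of one entry.

Learning a strategy pair that is an $\varepsilon$-equilibrium with high probability is expensive even in benign games. Maiti et al. (2023) show that it takes $\Omega(\varepsilon^{-2})$ samples on the $2\times2$ identity matrix.

Jiang and Zhang (2026) proposed a weaker goal: output a random pair $(\bar x,\bar y)$ whose *mean* is an approximate NE. This is enough for a player who draws one action from $\bar x$ against an opponent who does not see the samples, because that action has law $\mathbb E[\bar x]$. Their LP-resolving algorithm uses $\widetilde O(1/\varepsilon)$ samples, with constants that depend on a gap $\delta$ and on singular values of submatrices of $A$. They give no lower bound. This leaves the following question.

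> *For a given game and a given $\varepsilon$, how many samples does an NE estimate with bias $\varepsilon$ require, and can one algorithm achieve that number on all games?*

### 1.1. Main Results and Contributions

Let $A$ be $m_1\times m_2$ and put $d=m_1+m_2$. Let $D(t)$ be the Euclidean diameter of the set of strategy pairs with duality gap at most $t$. This one function governs the distribution of the optimal sample size. Informally, for each $t\ge\varepsilon$, a correct algorithm must take about $(D(t)/t)^2$ samples with probability about $D(t)$, and this is also sufficient. Theorems 1 and 2 are the precise statements. Theorem 3 deduces two laws from them.

| Measure of sample size | Optimal value on $A$ | Ratio of our upper and lower bounds |
|---|---|---|
| Bound holding with probability $1-\varepsilon$ | $D(\varepsilon)^2/\varepsilon^2$ | $\mathrm{poly}(d,\log\frac1\varepsilon)$ |
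| Expectation | $\max_{\varepsilon\le t\le1}D(t)^3/t^2$ | $\binom d{m_1}^5\,\mathrm{poly}(d,\log\frac1\varepsilon)$ |

The first measure is the one used by Jiang and Zhang (2026). The upper bounds hold for any bounded noise. The lower bounds hold at each game with entries in $[-\frac12,\frac12]$ under binary feedback, against every algorithm that is correct on all games, including algorithms tailored to $A$.

For a fixed game with a unique NE, our algorithm needs $O(\log^2(1/\varepsilon))$ samples in place of $\widetilde O(1/\varepsilon)$. For a fixed game with several equilibria, $\widetilde\Theta(\varepsilon^{-2})$ samples are necessary and sufficient.

The laws also cover every intermediate regime. For example, for $0<a\le1$ the game
$$\frac14\begin{pmatrix}1-a&-1-a&0\\-1-a&1-a&0\end{pmatrix}$$
has $D(t)\asymp a+\min\{1,t/a\}$. At $a=\varepsilon^{1/4}$ its two complexities are $\widetilde\Theta(\varepsilon^{-3/2})$ and $\widetilde\Theta(\varepsilon^{-5/4})$.

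Section 6 gives two further results. It treats bias measured by the distance to the NE, and it shows that $1/\varepsilon$ is the correct *average-case* rate.

The $\widetilde O(1/\varepsilon)$ bound of Jiang and Zhang (2026) allows several equilibria, but it sets an input of the algorithm from $\delta$. Their Section 6 proposes to estimate $\delta$ from data. Our lower bound shows that no procedure that is correct on all games can keep the $1/\varepsilon$ rate on a game with several equilibria. The obstruction is that $\delta$ is discontinuous. For the one-column game $(0,a,\frac12)^\top$, it equals $a$ for small $a>0$ and equals $\frac12$ at $a=0$.

### 1.2. Other Related Works

Maiti et al. (2023) give instance-dependent bounds for high-probability identification in $n\times2$ games. Ito et al. (2025) give instance-dependent regret bounds in self-play. Zhang (2026) obtains polylogarithmic Nash regret in all matrix games, using logarithmic centering to handle non-uniqueness. There the learner observes and reacts to the opponent's actions, which our learner cannot do. For games with a unique NE, the limit of $D(t)/t$ as $t\to0$ is comparable to the condition measure of Gilpin et al. (2012).

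Producing a bounded random variable with a prescribed mean is the Bernoulli factory problem (Keane and O'Brien 1994, Dughmi et al. 2017, Paes Leme and Schneider 2022). We borrow two ideas from Nacu and Peres (2005) and Holtz et al. (2011). One is to write the target as a series of nonnegative terms. The other is that truncating a fast procedure gives a polynomial approximation to its mean. Our target is set-valued and exact equilibria have no continuous selection, so the main work is to find one approximate selection that is optimal at all games.

Blanchet et al. (2019) and Asi et al. (2021) debias solutions of smooth or strongly convex problems by multilevel Monte Carlo. Their outputs need not be feasible. Estimating Taylor terms from independent subsamples is a standard device (e.g., Koltchinskii and Li 2023). Lemma 1 is a perturbed form of the ellipsoidal approximation around an analytic center (Sonnevend 1986, Nesterov and Nemirovskii 1994).

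## 2. Preliminary

Let $A\in[-1,1]^{m_1\times m_2}$, $d=m_1+m_2\ge3$ and $m=m_1m_2$. A strategy pair is a point $z=(x,y)$ of $\mathcal Z=\Delta_{m_1}\times\Delta_{m_2}\subset\mathbb R^d$. We call $x$ and $y$ its two *blocks*. Its duality gap is
$$\mathrm{gap}_A(z)=\max_j(A^\top x)_j-\min_i(Ay)_i .$$
This is the sum of the two players' sub-optimality gaps. A *$t$-equilibrium* is a pair with gap at most $t$.

A query to $(i,j)$ returns an independent observation in $[-1,1]$ with mean $A_{ij}$. An algorithm queries adaptively, stops after $\tau\ge1$ queries, and outputs $\bar z\in\mathcal Z$.

**Definition 1.** An algorithm is *$\varepsilon$-gap-correct* if on every game it stops almost surely and $\mathrm{gap}_A(\mathbb E[\bar z])\le\varepsilon$. It is *$\varepsilon$-distance-correct* if on every game with a unique NE $z^*$ it stops almost surely and $|\mathbb E[\bar z]-z^*|\le\varepsilon$.

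**Definition 2.** Let $D_A(t)$ be the diameter of the set of $t$-equilibria of $A$, and put
$$\kappa_A(t)=\frac{D_A(t)}t,\qquad H_\varepsilon(A)=\max_{\varepsilon\le t\le1}\frac{D_A(t)^3}{t^2}.$$

We drop the subscript for the true game. The function $D$ is nondecreasing and at most $2$. The gap is convex, so shrinking towards an exact NE shows that $\kappa$ is nonincreasing. Hence $\kappa(t)\ge\kappa(2)\ge1/\sqrt2$ for $t\le2$.

**Other notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Products and quotients of vectors are coordinatewise, and $u\cdot v$ is the inner product. The subspace $T$ consists of the vectors whose blocks each sum to zero. We write $u\equiv v$ if $u-v$ is constant on each block. The ball of *complex* matrices with center $B$ and radius $r$ is $\mathbb B(B,r)$. The letters $c$ and $C$ denote positive universal constants, and $\varepsilon\in(0,\frac12)$ throughout.

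### 2.1. Reformulation through the Central Path

For any matrix $B$, define the skew-symmetric map $J_Bz=(By,-B^\top x)$. It has $\|J_B\|=\|B\|$. For real $B$ and $z\in\mathcal Z$,
$$\mathrm{gap}_B(z)\le t\iff\text{there is }s\ge0\text{ with }J_Bz\equiv s\text{ and }z\cdot s\le t.\tag{1}$$
The smallest such slack $s$ is obtained by subtracting from each block of $J_Bz$ its minimum.

For $\mu>0$, the *central point* $z=z_\mu(B)$ is the unique saddle point of
$$x^\top By-\mu\sum_i\log x_i+\mu\sum_j\log y_j .$$
Equivalently, it is the unique positive $z\in\mathcal Z$ with $J_Bz\equiv s:=\mu/z$. By (1) it is a $d\mu$-equilibrium.

Let $Z=\mathrm{diag}(z)$. For a vector $v$, let $Nv$ be the unique element of $T$ with
$$(J_B+\mu Z^{-2})Nv\equiv v.$$
It exists because the symmetric part of $J_B+\mu Z^{-2}$ is positive definite. We define the *width* and the *radius* at $(B,\mu)$ by
$$w_\mu(B)=\mu\|Z^{-1}N\|,\qquad R_\mu(B)=\frac{\mu}{32\,w_\mu(B)}.$$

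## 3. Local Geometry of the Central Path

The width is computable from $B$. Our first lemma shows that it measures the diameter of the approximate equilibria, both for $B$ and for all games within the radius.

**Lemma 1.** *Let $B,B'$ be real matrices with $\|B'-B\|\le R_\mu(B)$. Then*

*(a) $w_\mu(B)\le D_B(3d\mu)$;*

*(b) $D_{B'}(t)\le3(t/\mu+d)\,w_\mu(B)$ for all $t\ge0$;*

*(c) $w_\mu(B')\le12d\,w_\mu(B)$.*

The next lemma shows that within the radius, the central point is analytic in the payoffs and each of its coordinates changes by a small *relative* amount. This is what allows debiasing without leaving the simplex.

**Lemma 2.** *(a) The map $z_\mu$ extends to a map $h$ on $\mathbb B(B,R_\mu(B))$ that is holomorphic in the interior. It has block sums $1$ and satisfies $J_Xh(X)\equiv\mu/h(X)$. Moreover $h=z_\mu(B)(1+\rho)$ with $|\rho|\le1/16$.*

*(b) Let $B'$ be real with $\|B'-B\|\le R_\mu(B)$, let $\mu'\le\mu$, and let $h'$ be the extension at $(B',\mu')$. Then $|h'-h|\le5d\,w_\mu(B)$ wherever both are defined.*

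The proofs are deferred to Appendix A.

## 4. Path-Following Algorithm

The algorithm halves $\mu$ repeatedly. At each stage it learns $A$ to within the radius, which costs about $(w/\mu)^2$ samples. By Lemma 2(b), the rest of the path moves by only about $w$. So all but about $w$ of the probability mass can be assigned at once, and the algorithm continues only with the remaining probability.

Put $\beta=\varepsilon^2/(20d^2)$ and $K=\lceil\log(1/\beta)\rceil$. Let $\mathrm{Sample}(r)$ return the empirical matrix from $\lceil288\,m\,r^{-2}\log(2m/(\beta r))\rceil$ fresh observations of each entry. By Hoeffding's inequality,
$$\Pr\big(\|\mathrm{Sample}(r)-A\|>r/12\big)\le\beta r.\tag{2}$$

### 4.1. Debiasing inside the Simplex

Let $g$ be a holomorphic map from a neighborhood of $\mathbb B(B,r)$ to $\mathbb C^d$. We call $g$ *balanced* on this ball if it is real on real matrices, has block sums $1$, and satisfies $|g_i-c_i|\le c_i/8$ on the ball for some constants $c_i\ge0$. Write $g^{[l]}$ for the homogeneous term of degree $l$ in its Taylor series at $B$.

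> **Algorithm 1.** $\mathrm{Debias}(g,B,r)$
>
> 1. For $a=1,\dots,K$, set $E_a=\mathrm{Sample}(r)-B$. If $\|E_a\|>r/6$, replace $E_a$ by $0$.
> 2. Draw independent uniform signs $\xi_1,\dots,\xi_K$ and return
> $$g(B)+\sum_{l=1}^K\frac{\xi_1\cdots\xi_l}{l!}\,g^{[l]}(\xi_1E_1+\dots+\xi_lE_l).$$

**Lemma 3.** *Let $B\in[-1,1]^{m_1\times m_2}$ and let $g$ be balanced on $\mathbb B(B,r)$. The output of Algorithm 1 always lies in $\mathcal Z$. If $\|B-A\|\le r/12$, its mean is within $(d+1)\beta$ of $g(A)$.*

### 4.2. Following the Path with Random Stopping

Algorithm 2 has two modes. In *gap mode*, a stage is *final* if $d\mu\le\varepsilon/2$. In *distance mode*, it is final if $12dw\le\varepsilon$. The function $G$ of the payoff matrix records the mass assigned so far, and $q$ is the mass still unassigned in each block.

> **Algorithm 2.** Path following with random stopping
>
> Initialize $r=1$, $B=\mathrm{Sample}(1)$, $G=0$, $q=1$ and $S=\emptyset$. For $\mu=1,\frac12,\frac14,\dots$:
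>
> 1. While $dr>R_\mu(B)$, halve $r$ and replace $B$ by $\mathrm{Sample}(r)$. If a replacement moves $B$ by more than $r/4$, abort and output the uniform pair.
> 2. Let $z$, $w$ and $h$ be the central point, width and extension at $(B,\mu)$. Set $\lambda'=0$ if the stage is final and $\lambda'=100dw$ otherwise. Set $q'=30d\lambda'$.
> 3. If $q'>q/(10d)$, go to the next stage.
> 4. On the first visit to this step, choose in each block a largest coordinate of $z$ as its permanent *pivot*. On every visit, add to $S$ all non-pivots $i$ with $z_i\ge2\lambda'$.
> 5. Set $G'_i=h_i-\lambda'$ for $i\in S$, and $G_i'=0$ for the other non-pivots. Define $G'$ at the pivots so that each block sums to $1-q'$.
> 6. With probability $1-q'/q$, output $\mathrm{Debias}\big(\frac{G'-G}{q-q'},B,r\big)$ and stop. Otherwise set $(G,q)=(G',q')$.

The algorithm needs only central points, linear solves, and the first $K$ Taylor coefficients of $z_\mu$ along single directions. We treat these computations as exact.

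**Lemma 4.** *Whenever step 6 is reached, $(G'-G)/(q-q')$ is balanced on $\mathbb B(B,r)$.*

**Theorem 1.** *Algorithm 2 is $\varepsilon$-gap-correct in gap mode and $\varepsilon$-distance-correct in distance mode. Put*
$$\bar n(t)=Cd^{10}\kappa(t)^2\log^2(d\kappa(t)/\varepsilon).$$
*For every game and every $t\in(0,1]$,*
$$\Pr\big(\tau>\bar n(t)\big)\le Cd^4D(t)+\varepsilon^2 .$$
*The term $Cd^4D(t)$ can be omitted if $t\le\varepsilon$ in gap mode, or if $D(t)\le\varepsilon/(144d^2)$ in distance mode.*

Correctness holds because the increments $G'-G$ telescope to the last central point. The tail bound holds because Lemma 1 converts widths into diameters. The proofs are in Appendix B.

## 5. Instance-Dependent Lower Bound

Let $P=\binom d{m_1}$.

**Theorem 2.** *There are universal constants $c_0,c>0$ with the following property. Let $A\in[-\frac12,\frac12]^{m_1\times m_2}$, with observations in $\{-1,1\}$. Let $t\in(0,1]$, let $n\ge1$ be an integer, and put*
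$$L=\log\frac dt,\qquad p_a=\frac{c_0\min\{D(t),\sqrt t\}}{dL^2},\qquad p_b=\frac{c_0D(t)}P .$$
*Every $\varepsilon$-gap-correct algorithm with $\varepsilon\le t$ satisfies both of the following.*

*(a) If $\Pr_A(\tau>n)\le p_a$, then $n\ge c\,\kappa(t)^2/(d^6L^{17})$.*

*(b) If $\Pr_A(\tau>n)\le p_b$, then $n\ge c\,\kappa(t)^2/(P^4\log^9(P/t))$.*

*Every $\varepsilon$-distance-correct algorithm satisfies (a) if $\varepsilon\le p_a$, and (b) if $\varepsilon\le p_b$.*

We sketch the proof, which is in Appendix C. Tilt the game along the direction in which its set of $t$-equilibria is longest. If the algorithm usually stops by time $n$, its mean output is close to a polynomial of logarithmic degree in the tilt, on an interval of length about $n^{-1/2}$.

Approximate complementary slackness forces this polynomial, projected on the tilt direction, to be nearly flat outside a few short subintervals. A polynomial of low degree that is flat almost everywhere is flat everywhere. But a tilt of order $t/D(t)$ moves the equilibrium by order $D(t)$. Hence $n^{-1/2}\lesssim t/D(t)$.

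## 6. Combining the Two Bounds

For an algorithm run on $A$, let $Q_\varepsilon(\tau)$ be the least integer $n\ge1$ with $\Pr(\tau>n)\le\varepsilon$.

**Theorem 3.** *Algorithm 2 in gap mode is $\varepsilon$-gap-correct, and on every game*
$$Q_\varepsilon(\tau)\le Cd^{10}\log^2\!\Big(\frac d\varepsilon\Big)\cdot\frac{D(\varepsilon)^2}{\varepsilon^2},\qquad \mathbb E[\tau]\le Cd^{14}\log^3\!\Big(\frac d\varepsilon\Big)\cdot H_\varepsilon(A).$$
*Conversely, let $A\in[-\frac12,\frac12]^{m_1\times m_2}$, with observations in $\{-1,1\}$. Then every $\varepsilon$-gap-correct algorithm has*
$$Q_\varepsilon(\tau)\ge\frac c{d^6\log^{17}(d/\varepsilon)}\cdot\frac{D(\varepsilon)^2}{\varepsilon^2},\qquad \mathbb E[\tau]\ge\frac c{P^5\log^9(P/\varepsilon)}\cdot H_\varepsilon(A).$$

We have not optimized the exponents. The factor $P$ is at most $d^{\min\{m_1,m_2\}}$, so it is polynomial for the $n\times2$ games of Maiti et al. (2023).

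If the NE is unique, then $\kappa$ is bounded by the error bound of Hoffman (1952). Otherwise $D(\varepsilon)\ge D(0)>0$. This gives the two fixed-game rates stated in Section 1.1.

### 6.1. Bias Measured by Distance

For the second notion in Definition 1, the same quantity $\kappa(t)^2$ is evaluated where $D(t)$, rather than $t$, is of order $\varepsilon$. The following is immediate from Theorems 1 and 2(b).

**Corollary 1.** *Let $t\in(0,1]$. If $D(t)\le\varepsilon/(144d^2)$, then Algorithm 2 in distance mode has $Q_\varepsilon(\tau)\le\bar n(t)$.*

*If $D(t)\ge P\varepsilon/c_0$, then in the setting of Theorem 2 every $\varepsilon$-distance-correct algorithm has*
$$Q_\varepsilon(\tau)\ge\frac{c\,\kappa(t)^2}{P^4\log^9(P/t)}.$$
*In particular, $Q_\varepsilon(\tau)=\infty$ if $D(0)\ge P\varepsilon/c_0$.*

### 6.2. Randomly Perturbed Games

Our last result is a smoothed bound in the sense of Spielman and Teng (2004).

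**Corollary 2.** *Let $\sigma\in(0,\frac12]$ and let $A_0\in[-\frac12,\frac12]^{m_1\times m_2}$ be arbitrary. Obtain $A$ by adding independent uniform $[-\sigma,\sigma]$ variables to the entries of $A_0$. Averaged over $A$, Algorithm 2 in gap mode satisfies*
$$\mathbb E[\tau]\le\frac{Cd^{18}\log^3(d/\varepsilon)}{\sigma\varepsilon}.$$
*For $A_0=0$, $\sigma=\frac12$ and binary observations, every $\varepsilon$-gap-correct algorithm has average cost at least $c_d/(\varepsilon\log^9(1/\varepsilon))$, where $c_d>0$ depends only on $d$.*

Theorem 3 and Corollary 2 are proved in Appendix D.

## 7. Conclusion

The cost of a low-bias NE estimate is determined by the diameters of the sets of approximate equilibria, and a randomly stopped path-following method attains it on every game.

Three questions remain. Our high-probability bounds match up to polynomial factors, but we do not know the optimal power of $d$. Our bounds on the expectation match only up to a factor that can be exponential in the smaller dimension. Finally, our lower bounds concern estimates of both strategies, and estimating only one of them may be cheaper.

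## Appendix A. Missing Proofs in Section 3

Write $z,s,Z,N,w,R$ for the objects at $(B,\mu)$. For real $v$, take the inner product of $(J_B+\mu Z^{-2})Nv\equiv v$ with $Nv\in T$. The matrix $N^\top$ solves the same system with $-J_B$ in place of $J_B$, so the same step applies to it. By skew-symmetry,
$$v\cdot Nv=\mu|Z^{-1}Nv|^2=\mu|Z^{-1}N^\top v|^2.\tag{3}$$
Consequently
$$\|Z^{-1}N\|=\|NZ^{-1}\|=\frac w\mu,\qquad\|N\|\le\frac w\mu,\qquad\|Z^{-1}NZ^{-1}\|\le\frac1\mu.\tag{4}$$
The second bound uses $\|Z\|\le1$. The third follows from (3) with $v=Z^{-1}g$ and the Cauchy–Schwarz inequality.

Let $E,z',s'$ be possibly complex. Suppose that $z'$ has block sums $1$ and $J_{B+E}z'\equiv s'$. Subtracting $J_Bz\equiv s$ gives
$$(J_B+\mu Z^{-2})(z'-z)\equiv-J_Ez'+Z^{-1}(zs'+sz'-2\mu\mathbf 1).$$
Therefore
$$z'-z=-NJ_Ez'+NZ^{-1}(zs'+sz'-2\mu\mathbf 1).\tag{5}$$

If $\|E\|\le R$, then $\|NJ_E\|\le1/32$. Subtracting (5) for two solutions $(z',s')$ and $(z'',s'')$ with the same $E$ yields
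$$|z'-z''|\le\frac{32}{31}\cdot\frac w\mu\big(\|zs'+sz'\|_1+\|zs''+sz''\|_1\big).\tag{6}$$

Now suppose in addition that everything is real, that $z',s'\ge0$, and that $z'\cdot s'\le t$. We claim that
$$\Sigma:=\|zs'+sz'\|_1\le\tfrac54(t+d\mu).\tag{7}$$
Put $v=J_Ez'$ and $a=w|v|/\mu$. Since $|z'|\le\sqrt2$, we have $a\le1/22$. Skew-symmetry gives $(z'-z)\cdot(s'-s)=v\cdot(z'-z)$, that is,
$$\Sigma=z'\cdot s'+d\mu-v\cdot(z'-z).$$
By (3)–(5), $-v\cdot(z'-z)\le\mu a^2+a(\Sigma+2\sqrt d\,\mu)$. Rearranging proves (7).

### A.1. Proof of Lemma 1

(a) By (4) there is a real $g$ with $|g|=\mu/2$ such that $\Delta=NZ^{-1}g$ has norm $w/2$. Also $|Z^{-1}\Delta|\le1/2$. Put
$$z^\pm=z\pm\Delta,\qquad s^\pm=s\pm Z^{-1}(g-\mu Z^{-1}\Delta).$$
The definition of $N$ gives $J_Bz^\pm\equiv s^\pm$. Moreover $0\le z^\pm\le\frac32z$ and $0\le s^\pm\le2s$, so $z^\pm\cdot s^\pm\le3d\mu$. By (1), $z^+$ and $z^-$ are $3d\mu$-equilibria at distance $w$.

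(b) Apply (1), (6) and (7) to any two $t$-equilibria of $B'$.

(c) Combine (a) at $B'$ with (b) at $t=3d\mu$. ∎

### A.2. Proof of Lemma 2

(a) For complex $E$ with $\|E\|\le R$, define on the complex ball $|\rho|\le1/16$ the map
$$\Phi_E(\rho)=-Z^{-1}NJ_E\big(z(1+\rho)\big)+\mu Z^{-1}NZ^{-1}\frac{\rho^2}{1+\rho}.$$
By (4),
$$|\Phi_E(\rho)|\le\frac{\sqrt2}{32}\cdot\frac{17}{16}+\frac1{240}<\frac1{16}.$$
The derivative of $\rho^2/(1+\rho)$ is $1-(1+\rho)^{-2}$. So $\Phi_E$ has Lipschitz constant at most $\frac1{32}+(\frac{16}{15})^2-1<1$.

The iterates of $\Phi_E$ from $0$ therefore converge, uniformly in $E$, to a fixed point $\rho(E)$. This fixed point is holomorphic in $E$ and is real for real $E$.

Put $h(B+E)=z(1+\rho(E))$. The fixed-point equation says that $z\rho$ has block sums zero and that
$$J_B(z\rho)+s\rho\equiv-J_Eh+\frac{s\rho^2}{1+\rho}.$$
Adding $J_Bz\equiv s$ gives $J_{B+E}h\equiv s/(1+\rho)=\mu/h$. For real $E$ the vector $h$ is positive, so it equals $z_\mu(B+E)$.

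(b) Let $(z',s')$ be the central point and its slack at $(B',\mu')$. By (7), $z\cdot s'+s\cdot z'\le\frac52d\mu$.

By (a), the coordinates of $h'$ and $\mu'/h'$ have modulus at most $16/15$ times those of $z'$ and $s'$. The same holds for $h$ and $\mu/h$ relative to $z$ and $s$. Thus (6) gives
$$|h'-h|\le\tfrac{32}{31}\cdot\tfrac{16}{15}\big(\tfrac52+2\big)dw\le5dw.\qquad∎$$

## Appendix B. Missing Proofs in Section 4

### B.1. Proof of Lemma 3

Cauchy's estimate on complex lines gives $|g^{[l]}_i(E)|\le\frac{c_i}8(\|E\|/r)^l$ for all $E$ and all $l\ge1$. So the $i$th coordinate of the $l$th summand has modulus at most
$$\frac{c_i}8\cdot\frac{(l/6)^l}{l!}\le\frac{c_i}8\,2^{-l}.$$
Since $g_i(B)\ge7c_i/8$, the output is nonnegative. Each $g^{[l]}$ with $l\ge1$ has block sums zero, so the output lies in $\mathcal Z$.

Averaging the $l$th summand over the signs gives the symmetric $l$-linear form of $g^{[l]}$, evaluated at $(E_1,\dots,E_l)$. By independence its mean is $g^{[l]}(\bar E)$, where $\bar E=\mathbb E[E_1]$ has norm at most $r/6$.

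The vector $(c_i/8)_i$ has norm at most $|g(B)|/7<1/4$. Hence the mean output is within $6^{-K}\le\beta$ of $g(B+\bar E)$. For the same reason, Cauchy's estimate shows that $g$ is $(1/r)$-Lipschitz on $\mathbb B(B,r/6)$.

If $\|B-A\|\le r/12$, then by (2) the matrix $E_1$ is replaced by $0$ with probability at most $\beta r$. Thus $\|B+\bar E-A\|\le2\sqrt m\,\beta r\le d\beta r$, and so $|g(B+\bar E)-g(A)|\le d\beta$. ∎

### B.2. Proof of Lemma 4

The map is real on real matrices and has block sums $1$ by construction. Say that a function is *near* a constant $c\ge0$ if it stays within $c/8$ of $c$ on the current ball. We must show that each coordinate of $G'-G$ is near some constant.

Primes refer to the current visit to step 6. Unprimed symbols refer to the previous visit, if there is one.

The algorithm has not aborted, so $\|B'-B\|\le r/4$. Also $r'\le r$ and $dr\le R_\mu(B)$. Therefore $\mathbb B(B',r')$ lies in the interior of the domains of both $h$ and $h'$. On this ball Lemma 2(b) gives $|h'-h|\le\lambda/20$. Step 3 gives $\lambda'\le\lambda/30$ and $q'\le q/30$.

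*Non-pivots.* There are three cases.

- If $i\notin S'$, the increment is $0$.
- If $i\in S'\setminus S$, the increment is $h'_i-\lambda'$. It stays within $z_i'/16$ of the constant $z_i'-\lambda'\ge z_i'/2$.
- If $i\in S$, the increment is $\lambda-\lambda'+h_i'-h_i$, which is near $\lambda-\lambda'$.

*Pivots.* Every non-pivot $i$ has $|h_i-G_i|\le3\lambda$. Indeed, this difference equals $\lambda$ on $S$, and outside $S$ it has modulus at most $\frac{17}{16}\cdot2\lambda$.

Each block of $h-G$ sums to $q$. So a pivot $j$ satisfies
$$|h_j-G_j-q|\le3d\lambda=q/10,$$
and the same holds with primes. Hence $G_j'-G_j$ is within $\lambda/20+(q+q')/10\le(q-q')/8$ of $q-q'$.

On the first visit, $G=0$ and $z_j'\ge1/d\ge10q'$. Then $G_j'$ is within $z_j'/16+q'/10\le(z_j'-q')/8$ of $z_j'-q'$. ∎

### B.3. Proof of Theorem 1

For each $r\in\{1,\frac12,\dots\}$, draw in advance the matrix that would serve as $B$ at radius $r$. Call it *accurate* if it is within $r/12$ of $A$. By (2), the event $\mathcal E$ that all of them are accurate has probability at least $1-2\beta$. On $\mathcal E$ there is no abort.

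These matrices determine the successive values $(G^a,q_a)$ of $(G',q')$ at step 6, starting from $(G^0,q_0)=(0,1)$. Given the matrices, the algorithm stops at the $a$th visit to step 6 with probability $q_{a-1}-q_a$.

**Step 1: widths and radii.** Suppose that $B$ is accurate when step 1 ends. Then $\|B-A\|\le R_\mu(B)/(12d)$. By Lemma 1(c) at $B$, this is at most $R_\mu(A)$. Applying Lemma 1(c) and (a) at $A$ now gives
$$w_\mu(B)\le12d\,w_\mu(A)\le12d\,D(3d\mu).\tag{8}$$

Next suppose that $B$ is accurate and $r\le R_\mu(A)/(12d^2)$. Lemma 1(c) gives $R_\mu(B)\ge dr$, so $r$ is not halved. Lemma 1(a) gives $R_\mu(A)\ge1/(96d\,\kappa(3d\mu))$. Since $\kappa$ is nonincreasing, on $\mathcal E$ we have throughout stage $\mu$
$$1/r\le\max\{1,\ 2304\,d^3\kappa(3d\mu)\}.\tag{9}$$

**Step 2: termination.** Step 1 of the algorithm always ends, because $R_\mu\ge\mu/64$. At a final stage $q'=0$, so the algorithm stops. In gap mode a final stage always exists.

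In distance mode, suppose that the NE is unique, so that $D(t)\to0$ as $t\to0$. If $r$ is eventually constant, then $w\le\mu/(32dr)\to0$. Otherwise the matrices are eventually accurate, by the Borel–Cantelli lemma, and (8) gives $w\to0$. Either way a final stage occurs almost surely.

**Step 3: bias.** Condition on matrices in $\mathcal E$. At the final stage $G'=h$. By Lemmas 3 and 4, the conditional mean of $\bar z$ is within $(d+1)\beta$ of
$$\sum_a(G^a-G^{a-1})(A)=z_\mu(A),$$
where $\mu$ is the final value.

In gap mode, $z_\mu(A)$ has gap at most $\varepsilon/2$. The gap is convex, $\sqrt d$-Lipschitz and at most $2$. Therefore
$$\mathrm{gap}_A(\mathbb E[\bar z])\le\varepsilon/2+\sqrt d\,(d+1)\beta+4\beta\le\varepsilon .$$

In distance mode, Lemma 1(b) gives $|z_\mu(A)-z^*|\le D(d\mu)\le6dw\le\varepsilon/2$. Therefore $|\mathbb E[\bar z]-z^*|\le\varepsilon/2+(d+5)\beta\le\varepsilon$.

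**Step 4: sample size.** Fix $t\in(0,1]$ and consider the stage $\mu$ with $t/2<3d\mu\le t$. Then $\kappa(3d\mu)\le2\kappa(t)$.

Up to the end of this stage the algorithm calls $\mathrm{Sample}$ once for each radius, and at most $K$ more times. By (9), on $\mathcal E$ these calls use at most $\bar n(t)$ observations.

The conditional probability of continuing beyond this stage is the current value of $q$. Whether or not the test in step 3 is passed, this value is at most $10d\cdot3000d^2w$. By (8) it is at most $Cd^4D(t)$. Adding $\Pr(\mathcal E^c)\le\varepsilon^2$ proves the tail bound.

Under either extra condition of the theorem, this stage or an earlier one is final on $\mathcal E$. In distance mode this follows from (8). The probability of continuing is then zero. ∎

## Appendix C. Missing Proofs in Section 5

### C.1. Proof of Theorem 2

Let $p$ be $p_a$ or $p_b$, and assume that $\Pr_A(\tau>n)\le p$. Write $D=D(t)$ and put
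$$k=\lceil\log(1/p)\rceil,\qquad b=\frac1{4\sqrt{nk}},\qquad\eta=10p .$$
We take $c_0$ small, so that in particular $k\ge2$.

Call a strategy *$t$-optimal* if its sub-optimality gap is at most $t$. One of the players has two $t$-optimal strategies at distance at least $D/\sqrt2$. By the symmetry $A\mapsto-A^\top$, we may assume that these are row strategies $x^+$ and $x^-$. Define
$$u=\frac{x^+-x^-}{|x^+-x^-|},\qquad B_\theta=A+\theta\,u\mathbf 1^\top .$$

**Step 1: a polynomial selection.** *There is a real vector polynomial $\psi=(\psi_x,\psi_y)$ of degree at most $k$ with the following property. For each $\theta\in[-b,b]$, some $t$-equilibrium $z(\theta)=(x(\theta),y(\theta))$ of $B_\theta$ satisfies $|z(\theta)-\psi(\theta)|\le\eta$.*

The likelihood ratio of a game $B$ to $A$, up to time $\tau\wedge n$, is $\Lambda_B=\prod(1+\zeta)$. Here a query $(i,j)$ with answer $Y$ contributes
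$$\zeta=\frac{(B-A)_{ij}\,Y}{1+A_{ij}Y}.$$
Let $\gamma=\max_{ij}|B_{ij}-A_{ij}|$. Under $A$, and conditionally on the past, $\mathbb E\zeta=0$, $\mathbb E|\zeta|^2\le\frac43\gamma^2$ and $|\zeta|\le2\gamma$.

The function $F(B)=\mathbb E_A[\bar z\,\mathbf 1_{\{\tau\le n\}}\Lambda_B]$ is a polynomial in $B$. For real games it equals $\mathbb E_B[\bar z\,\mathbf 1_{\{\tau\le n\}}]$. For complex $B$ we have $\mathbb E_A|\Lambda_B|^2\le e^{4n\gamma^2/3}$. Hence $|F(B_\theta)|\le3$ for complex $\theta$ with $|\theta|\le n^{-1/2}$.

Let $\psi$ be the Taylor polynomial of degree $k$ of $\theta\mapsto F(B_\theta)$ at $0$. By Cauchy's estimate, $|\psi(\theta)-F(B_\theta)|\le4^{-k}\le p$ on $[-b,b]$.

Now let $B$ be real with $\gamma\le2b$. From $(1+\zeta)^k\le e^{k\zeta}$ and Hoeffding's lemma, $(\mathbb E_A\Lambda_B^k)^{1/k}\le e^{2nk\gamma^2}\le e^{1/2}$. By Hölder's inequality,
$$\Pr\nolimits_B(\tau>n)\le e^{1/2}p^{1-1/k}\le5p .$$
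So $|\mathbb E_B[\bar z]-F(B)|\le8p$ whenever the algorithm stops almost surely on $B$.

For a gap-correct algorithm, take $z(\theta)=\mathbb E_{B_\theta}[\bar z]$.

For a distance-correct algorithm, $F(B)$ is within $8p+\varepsilon\le9p$ of the NE of every such $B$ whose NE is unique. Games with a unique NE are dense (Bohnenblust et al. 1950), and limits of equilibria are equilibria. So $F(B_\theta)$ is within $9p$ of an exact NE of $B_\theta$, which we take as $z(\theta)$.

**Step 2: a mostly flat polynomial is flat.** Divide $[-b,b]$ into $Q$ cells of length $\ell=2b/Q$. For a number $t'\ge t$, call a cell $[\theta,\theta']$ *flat* if
$$\ell\,|u\cdot(x(\theta)-x(\theta'))|\le t' .$$
*Suppose that, for every $Q$, at most $M$ cells are not flat, where $M$ is an integer with $(4M+6)\eta\le D/2$. Then*
$$n\ge\frac{D^2}{10^4(M+2)^4k^9\,t'^2}.\tag{10}$$

Let $V$ be the maximum of $u\cdot\psi_x$ on $[-b,b]$ minus its minimum. Markov's inequality for polynomials states that $\max|f'|\le(k^2/b)\max|f|$ on $[-b,b]$ when $f$ has degree at most $k$. So $u\cdot\psi_x$ changes by at most $k^2V/Q$ within a cell.

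Walk from a maximizer of $u\cdot\psi_x$ to a minimizer. The walk crosses at most two partial cells, at most $M$ non-flat cells, and at most $M+1$ runs of flat cells. Therefore
$$V\le\frac{(M+2)k^2V}Q+\frac{Qt'}\ell+2(M+1)\eta .$$
Choosing $Q=2(M+2)k^2$ gives $V\le Q^2t'/b+4(M+1)\eta$.

The row player's loss in $B_\theta$ is its loss in $A$ plus $\theta\,u\cdot x$. Since $x(b)$ is $t$-optimal for $B_b$ and $x^-$ is $t$-optimal for $A$, we get $u\cdot x(b)\le u\cdot x^-+2t/b$. Similarly $u\cdot x(-b)\ge u\cdot x^+-2t/b$. Thus
$$\frac D{\sqrt2}\le V+2\eta+\frac{4t}b\le\frac{5(M+2)^2k^4t'}b+\frac D2 .$$
Substituting the value of $b$ proves (10).

**Step 3: proof of (a).** Here $\eta\le\sqrt t/d$. Let $s(\theta)\in[0,2]^d$ be the smallest slack of $z(\theta)$ in (1). Define
$$\hat v=\psi_x^\top B_\theta\psi_y,\qquad\hat s=\big(B_\theta\psi_y-\hat v\mathbf 1,\ \hat v\mathbf 1-B_\theta^\top\psi_x\big).$$
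These are polynomials in $\theta$ of degree at most $2k+1$.

The payoff $x(\theta)^\top B_\theta y(\theta)$ is within $t$ of both best-response values, and within $3\sqrt d\,\eta$ of $\hat v$. Hence $|s_i-\hat s_i|\le\eta':=t+4\sqrt d\,\eta$. Also $|z_i-\psi_i|\le\eta'$.

Consider the $2d$ polynomials $\psi_i+2\eta'$ and $\hat s_i+2\eta'$. They lie in $[z_i+\eta',z_i+3\eta']$ and $[s_i+\eta',s_i+3\eta']$, respectively. Each is therefore positive on $[-b,b]$, and the ratio of its maximum to its minimum is at most $5/t$. Each has at most $2k+1$ monotone pieces.

Summing the total variations of their logarithms, we see that on all but
$$M=\lceil2d(2k+1)\log_2(5/t)\rceil$$
cells, none of these polynomials changes by more than a factor $2$ between the two endpoints. We show that every such cell is flat.

Let $(z,s)$ and $(z',s')$ be the values at its endpoints $\theta$ and $\theta'$. Then $z_i\le2z_i'+5\eta'$ and $s_i'\le2s_i+5\eta'$. There are three cases.

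- If $z_i\ge10\eta'$, then $z_is_i'\le4z_i's_i'$.
- If $s_i'\ge10\eta'$, then $z_is_i'\le4z_is_i$.
- Otherwise $z_is_i'\le100\eta'^2$.

So $z\cdot s'\le8t+100d\eta'^2$, and by symmetry the same bound holds for $z'\cdot s$.

We have $J_{B_\theta}z\equiv J_Az+\theta(u,0)$. Skew-symmetry then gives
$$(\theta-\theta')\,u\cdot(x-x')=(z-z')\cdot(s-s').$$
The right side has modulus at most $t':=16t+200d\eta'^2=O(dt)$. So the cell is flat.

Since $\min\{D,\sqrt t\}\ge t/2$, we have $k=O(L+\log(1/c_0))$ and $M=O(dkL)$. Hence $(4M+6)\eta=O(c_0\log(1/c_0))\,D$. This is at most $D/2$ for a small universal $c_0$.

With $c_0$ fixed, $k=O(L)$ and $M=O(dL^2)$. Now (10) gives (a).

**Step 4: proof of (b).** Let $v(\theta)$ be the value of $B_\theta$. It is the minimum of $\alpha+\theta\,u\cdot x$ over the polyhedron
$$\{(x,\alpha):x\in\Delta_{m_1},\ A^\top x\le\alpha\mathbf 1\}.$$
This polyhedron has dimension $m_1$ and is described by $d$ inequalities, so it has at most $P$ vertices. Thus $v$ is piecewise linear with fewer than $P$ breakpoints.

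For all but $M=3P$ cells, $v$ is affine on the cell enlarged by $\ell$ on each side. At an endpoint $\theta$ of such a cell,
$$v(\theta\pm\ell)\le v(\theta)+t\pm\ell\,u\cdot x(\theta).$$
So $u\cdot x(\theta)$ is within $t/\ell$ of the slope of $v$. The cell is therefore flat with $t'=2t$.

For small $c_0$ we have $(4M+6)\eta\le D/2$, and $k=O(\log(P/t))$. Now (10) gives (b). ∎

## Appendix D. Missing Proofs in Section 6

### D.1. Proof of Theorem 3

*Upper bounds.* The bound on $Q_\varepsilon(\tau)$ is Theorem 1 at $t=\varepsilon$, together with $\kappa(\varepsilon)\le2/\varepsilon$.

For the expectation, note that in gap mode $\mu\ge\varepsilon/(4d)$ and $R_\mu\ge\mu/64$ on every run. Thus $r\ge\varepsilon/(512d^2)$, and always
$$\tau\le n_{\max}:=Cd^8\varepsilon^{-2}\log^2(d/\varepsilon).$$
Let $t_i=2^i\varepsilon$ for $0\le i\le I$, where $t_I\in(\frac12,1]$. By Theorem 1,
$$\mathbb E[\tau]\le\bar n(t_I)+\sum_{i=1}^I\bar n(t_{i-1})\big(Cd^4D(t_i)+\varepsilon^2\big)+\varepsilon^2n_{\max}.$$
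We have $\kappa(t_{i-1})\le2\kappa(t_i)$, $\varepsilon^2\le D(t_i)$ and $H_\varepsilon(A)\ge2^{-3/2}$. So each of the $I+2$ terms is $O(d^{14}\log^2(d/\varepsilon)\,H_\varepsilon(A))$.

*Lower bound on the quantile.* Take $t=\varepsilon$. If $\varepsilon\le p_a$, apply Theorem 2(a).

Otherwise, either $\kappa(\varepsilon)\le dL^2/c_0$ or $\varepsilon^{-1/2}\le dL^2/c_0$. Since $\kappa(\varepsilon)\le2/\varepsilon$, in both cases $\kappa(\varepsilon)^2=O(d^4L^8)$. The claim then follows from $Q_\varepsilon(\tau)\ge1$.

*Lower bound on the expectation.* Fix $t\in[\varepsilon,1]$ and let $n^*$ be the lower bound in Theorem 2(b).

If $n^*\ge2$, choose an integer $n\in[n^*/2,n^*)$. Then $\Pr(\tau>n)>p_b$, so $\mathbb E[\tau]\ge p_bn^*/2$. If $n^*<2$, the same inequality follows from $\tau\ge1$. Maximizing over $t$ completes the proof. ∎

### D.2. Proof of Corollary 2

*Upper bound.* Take $\mu=\varepsilon$, and let $z,N,w$ be the objects at $(A,\mu)$. By (3), the symmetric part of $N$ is positive semidefinite with largest eigenvalue $w^2/\mu$. Lemma 1(b) therefore gives
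$$H_\varepsilon(A)\le2\kappa(\varepsilon)^2\le\frac{18(d+1)^2w^2}{\varepsilon^2}\le\frac{18(d+1)^2\operatorname{tr}N}{\varepsilon}.$$

Differentiating $J_Az\equiv\mu/z$ shows that the derivative of $z$ in a direction $E$ is $-NJ_Ez$. Taking $E$ to be the indicator matrix of row $i$, and then of column $j$, gives
$$N_{ii}=-\sum_{j}\frac{\partial x_i}{\partial A_{ij}},\qquad N_{m_1+j,\,m_1+j}=\sum_{i}\frac{\partial y_j}{\partial A_{ij}}.$$

Integrate each of these $2m$ partial derivatives first over its own variable $A_{ij}$. The coordinates of $z$ lie in $[0,1]$, so each has expectation at most $1/(2\sigma)$ in modulus. Hence $\mathbb E[\operatorname{tr}N]\le m/\sigma$, and Theorem 3 gives the upper bound.

*Lower bound.* By symmetry assume $m_1\ge2$. Consider the event that

- $A_{11}\in[0.1,0.2]$ and $0\le A_{21}-A_{11}\le\varepsilon/10$,
- $A_{i1}\ge0.3$ for all $i>2$, and
- all entries outside the first column are negative.

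Its probability is at least $\varepsilon$ times a positive constant depending only on $d$. On this event the pure pairs $(1,1)$ and $(2,1)$ are both $\varepsilon$-equilibria, so $H_\varepsilon(A)\ge\varepsilon^{-2}$. The lower bound on the expectation in Theorem 3 completes the proof. ∎
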